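# The Optimal Ensemble Size for Nonlinear Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble filter remembers the past only through its $N$ members. We determine, up to logarithms, how large $N$ must be in the worst case for such a filter to reproduce the Bayesian filter. Suppose that $d_y$ quantities are observed with Gaussian noise in each cycle, and that discarding all but the last $L$ cycles of data changes the Bayesian filter by $\beta_L$. For arbitrary dynamics, we construct an equal-weight, permutation-equivariant filter whose members are drawn, at all times, from a law within mean squared Hellinger distance $O(\beta_L^2)+\widetilde O(Ld_y/N)$ of the Bayesian filter. The state dimension does not enter. A lower bound for all permutation-equivariant filters shows that the rate $Ld_y/N$ is optimal. We also prove that every calibrated filter, which is what cycle-by-cycle minimization of a strictly proper scoring rule produces, needs a number of members only nearly linear in $d_y$.

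**Keywords:** data assimilation, Bayesian filtering distribution, ensemble size, proper scoring rules, minimax rate

## 1. Introduction

The Bayesian filter is the conditional law of a hidden state given the observations received so far. Ensemble methods approximate it with $N$ runs of the forecast model per cycle, and in large applications the cost of these runs limits $N$. Bootstrap particle filters are consistent, but can require exponentially many members (Bengtsson et al., 2008). Ensemble Kalman filters work with few members, but are generally inconsistent for non-Gaussian problems (Le Gland et al., 2011).

Bach et al. (2026) seek both advantages by learning the analysis map with a strictly proper scoring rule. They prove that this recovers the Bayesian filter when $N=\infty$ and the exact conditioning operator is realizable. At finite $N$ there is an obstruction that no architecture removes. The analysis map sees only $N$ forecast members, and whatever they fail to record about earlier observations is lost. This raises a basic question: **can any analysis map, however well trained, avoid an exponentially large ensemble, and how many members does it need?**

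We show that the answer, up to logarithms, is the number of scalar observations within the memory of the Bayesian filter. No Gaussian approximation of the posterior, spatial structure, or regularity of the dynamics is required.

Subsection 1.1 reviews earlier work and Subsection 1.2 fixes notation. Subsection 1.3 lists the contributions, and Subsection 1.4 gives an example.

### 1.1 Literature Review

#### 1.1.1 Ensemble size in classical data assimilation

Particle filters converge uniformly in time under mixing conditions (Del Moral and Guionnet, 2001), with constants that are typically exponential in dimension. Localization gives dimension-free local errors for weakly interacting lattice models (Rebeschini and van Handel, 2015). For linear–Gaussian models, Hotta and Ota (2021) relate ensemble size to the degrees of freedom for signal, and Cheng et al. (2026) prove time-uniform bounds in terms of effective dimensions. Jorgensen et al. (2026) prove finite-horizon convergence of nonlinear transport filters to their mean-field limits, which need not be Bayesian.

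#### 1.1.2 Learned filters

We use the class of filters and the training objective of Bach et al. (2026). Baptista et al. (2026) quantify the large-ensemble limit of a fixed transformer. Chen and Thiéry (2026) bound the error of a flow-matching filter, retaining as one term the information lost by its ensemble summary. Stagewise training of filters appears in Langford et al. (2009). Conditioning on a finite ensemble that is exchangeable with the truth underlies the finite-size ensemble Kalman filter of Bocquet (2011).

#### 1.1.3 Information-theoretic tools

Applying the chain rule over exchangeable samples is standard in density estimation (Yang and Barron, 1999). Sharan et al. (2018) compare optimal prediction with prediction from a finite window. We also use the strong functional representation lemma of Li and El Gamal (2018), and a Hellinger inequality akin to that of Jayram (2009). Our lower bound views the forecast step as a noisy permutation channel (Makur, 2020; Tang and Polyanskiy, 2023), with an alphabet that may be as large as $N$.

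### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and $pg=\int g\,dp$. The constants $C,c>0$ are universal. Entropy, differential entropy and mutual information, in nats, are $H$, $H_{\rm d}$ and $I$. The Hellinger distance and its version for random measures are
$$d_H(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2,\qquad \Delta(p,q)=\big(\mathbb E\,d_H(p,q)^2\big)^{1/2}.$$
Both satisfy the triangle inequality. Markov kernels do not increase $d_H$. Moreover $d_H^2\le\mathrm{KL}$, and $\|pg-qg\|\le2d_H(p,q)$ when $\|g\|\le1$.

A *randomization* of a variable $A$ is a function of $A$ and of noise that is jointly independent of $A$, the true states and the observations.

### 1.3 Contributions and Overview

1. **An upper bound for arbitrary dynamics.** Some ensemble filter has squared error $O(\beta_L^2)+\widetilde O(Ld_y/N)$ uniformly in time (Theorem 2). Minimizers of the finite-ensemble energy-score objective inherit a corresponding bound (Corollary 3).
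2. **A matching lower bound.** No permutation-equivariant filter improves on $Ld_y/N$ by more than logarithms (Theorem 4 and Corollary 5).
3. **Calibration implies accuracy.** Every calibrated filter satisfies a time-uniform bound with $L^3$ in place of $L$, and calibration errors accumulate over at most $L$ cycles (Theorem 6). For stationary models with nondegenerate noise, one time-independent map suffices (Proposition 7).

Section 2 gives the setting, Section 3 proves the results, and Section 4 discusses their limits. Appendix A contains three auxiliary lemmas.

### 1.4 An Illustrative Gaussian Example

Let $v\sim\mathsf N(0,I_d)$ be static and observed once as $y=v+\eta$, with $\eta\sim\mathsf N(0,I_d)$. Weighting prior samples requires exponentially many of them. If instead we draw $N$ posterior samples $X_{1:N}$ and forget $y$, the loss is only
$$I(v;y\mid X_{1:N})=\tfrac d2\log\big(1+\tfrac1{N+1}\big).$$
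A similar loss recurs each time the posterior is inferred from the members and sampled again. If a new block of $d$ coordinates is observed in every cycle, the loss after $L\ll N$ cycles is of order $L^2d/N$. To reach $Ld/N$, the filter must avoid paying repeatedly for the same information. Proposition 1 achieves this in every model, by charging each loss to a decrease in the entropy of what the filter stores.

## 2. Background

Subsection 2.1 describes the model, Subsection 2.2 the filters, and Subsection 2.3 the training objective.

### 2.1 The Filtering Problem

The true states $v_j\in\mathbb R^{d_v}$ and observations $y_j\in\mathbb R^{d_y}$ follow the hidden Markov model
$$v_{j+1}\sim\mathcal K_j(v_j,\cdot),\qquad y_j=h_j(v_j)+\eta_j,\qquad \eta_j\sim\mathsf N(0,\Gamma)\ \text{i.i.d.},\quad\Gamma>0.\tag{2.1}$$
The kernels $\mathcal K_j$ and measurable maps $h_j$ are arbitrary. This includes $v_{j+1}=\Psi(v_j)+\xi_j$ with $\xi_j\sim\mathsf N(0,\Sigma)$, even when $\Sigma=0$.

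Let $Y_j=(y_1,\dots,y_j)$ and $\pi_j=\mathrm{Law}(v_j\mid Y_j)$. Let $\pi_j^{L}$ be the law of $v_j$ given only the last $\min(j,L)$ observations. The bounds involve two quantities:
$$\beta_L=\sup_j\Delta(\pi_j,\pi_j^L),\qquad D_N=1+\sup_j\log\det(I+N\Lambda_j),$$
where $\Lambda_j=\mathrm{Cov}(\Gamma^{-1/2}h_j(v_j))$. We assume that the signal-to-noise ratio $\mathrm{SNR}=\sup_j\operatorname{tr}\Lambda_j/d_y$ is finite. By concavity,
$$D_N\le1+d_y\log(1+N\,\mathrm{SNR}).\tag{2.2}$$

The quantity $\beta_L$ concerns the exact filter alone. It tends to zero for every stationary model with $\Sigma>0$. Indeed, the law of the state given the infinite observation past then has a Lebesgue density. The finite-window densities are its conditional expectations, and converge to it in $L^1(\mathbb P\otimes\mathrm{Leb})$.

### 2.2 Ensemble Filters

An *ensemble filter* starts from members independent of the truth and observations. With independent forecast noises, it iterates
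$$\hat v_j^{(n)}\sim\mathcal K_{j-1}(v_{j-1}^{(n)},\cdot),\qquad \hat y_j^{(n)}=h_j(\hat v_j^{(n)})+\eta_j^{(n)},\qquad v_j^{(n)}=\mathfrak B_j(\hat v_j^{(n)},\hat y_j^{(n)};y_j,\rho_j^N).\tag{2.3}$$
Here $\eta_j^{(n)}\sim\mathsf N(0,\Gamma)$, and $\rho_j^N$ is the empirical measure of the pairs $(\hat v_j^{(n)},\hat y_j^{(n)})$. This is the recursion of Bach et al. (2026), except that the measurable maps $\mathfrak B_j$ may depend on $j$. Like trained maps, they may depend on the model and on $N$. We write $q_j^N$ for the empirical measure of the analysis members.

A *sampling filter* computes a law $Q_j$ from the unordered forecast members, $y_j$ and independent noise. It then draws its analysis members independently from $Q_j$.

Every sampling filter has the form (2.3). The analysis map can recover $\eta_j^{(n)}=\hat y_j^{(n)}-h_j(\hat v_j^{(n)})$ and split it into three independent uniform variables. The first drives the draw of member $n$, and the second orders the members randomly. The third, summed over members modulo one, provides shared noise.

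### 2.3 Proper Scoring Rules

The energy score is $\mathsf S(q,v)=\mathbb E\|X-v\|-\frac12\mathbb E\|X-X'\|$, for independent $X,X'\sim q$. The population objective with a finite ensemble is
$$\mathcal L_{J,\infty,N}=\frac1J\sum_{j=1}^J\mathbb E\,\mathsf S(q_j^N,v_j).$$
There is a map $\Phi$ into a separable Hilbert space with $\Phi(0)=0$ and $\|\Phi(v)-\Phi(v')\|^2=\|v-v'\|$. Thus $\mathsf S(q,v)=\|q\Phi-\Phi(v)\|^2$, with associated divergence $\mathcal D(q,p)=\|q\Phi-p\Phi\|^2$. On $\mathbb R^2$, in terms of characteristic functions,
$$\mathcal D(q,p)=c\int|\hat q(u)-\hat p(u)|^2\|u\|^{-3}\,du;\tag{2.4}$$
see Székely and Rizzo (2013).

## 3. The Ensemble Size Needed to Approximate the True Filter

Subsections 3.1 and 3.2 prove the matching upper and lower bounds. Subsection 3.3 treats filters obtained by cycle-by-cycle training.

### 3.1 A Filter That Attains the Optimal Rate

The first result describes how a discrete memory $W$ can be passed through $N$ samples. The loss of accuracy is small unless the entropy of the memory falls.

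**Proposition 1.** *Let $W$ be discrete with $\log(1+H(W))\le\ell$. Given $W$, let $X_1,\dots,X_N$ be independent with law $P_W$. There is a function $T$ of $X_{1:N}$, with values in the range of $W$, such that*
$$\Delta(P_W,P_T)^2\le\frac{4\ell}N\big(H(W)-H(T)+\ell+5\big).\tag{3.1}$$

**Proof.** Put $H_k=H(W\mid X_{1:k})$ and $i_k=H_k-H_{k+1}=I(W;X_{k+1}\mid X_{1:k})$. Some $0\le k<N$ satisfies
$$i_k\le\frac\ell N(H_k+1).\tag{3.2}$$
Otherwise $H_{k+1}+1<e^{-\ell/N}(H_k+1)$ for every $k<N$, which gives the contradiction $H_N+1<e^{-\ell}(H(W)+1)\le1$.

Fix this $k$. Let $\bar P=\mathbb E[P_W\mid X_{1:k}]$, and draw $W'$ from $\mathrm{Law}(W\mid X_{1:k})$ with fresh noise. Then $\Delta(P_W,\bar P)^2\le\mathbb E\,\mathrm{KL}(P_W\|\bar P)=i_k$. Since $(W',X_{1:k})$ has the law of $(W,X_{1:k})$,
$$\Delta(P_W,P_{W'})^2\le4i_k,\qquad I(X_{1:k};W')=H(W)-H_k.$$
By Lemma A.2, we can realize $W'=f(X_{1:k},Z)$, with $Z$ independent of $(W,X_{1:N})$ and
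$$H(W'\mid Z)\le H(W)-H_k+\ell+4.$$
Set $T_z=f(X_{1:k},z)$. By (3.2), the average over $z\sim\mathrm{Law}(Z)$ of
$$\Delta(P_W,P_{T_z})^2+\frac{4\ell}NH(T_z)$$
is at most $\frac{4\ell}N(H(W)+\ell+5)$, because $H_k$ cancels. Choose $z$ for which the value is at most its average. ∎

**Theorem 2.** *For every model (2.1), every $L\ge1$ and every $N\ge2$, there is a sampling filter such that*
$$\sup_{j\ge1}\mathbb E\,d_H(\pi_j,Q_j)^2\le C(\beta_L^2+e_{L,N}),\qquad e_{L,N}=\frac{L(D_N+\log N)\log N}N.$$
*Moreover, $Q_j=\mathrm{Law}(v_j\mid W_j)$ for a randomization $W_j$ of $Y_j$.*

For example, suppose $\beta_L\le Ae^{-L/\tau}$ with $\tau\ge1$. Then $\widetilde O(\tau d_y/\delta^2)$ members give Hellinger error $\delta$ for the full state at all times. The constants $A$ and SNR enter only through logarithms.

**Proof.** Since $d_H^2\le2$, we may assume $LD_N\le N$. Put $\ell=8\log N$.

Lemma A.3 provides discrete functions $\bar y_t$ of $y_t$ with $H(\bar y_t)\le4D_N$. Let $B_t$ list the last $\min(t,L)$ of them, and put $\bar\pi_t(\omega)=\mathrm{Law}(v_t\mid B_t=\omega)$. The same lemma gives
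$$\Delta(\pi_t,\bar\pi_t(B_t))\le b:=\beta_L+2\sqrt{LD_N/N}.\tag{3.3}$$

**Step 1: Construction.** Let $W_0$ and $T_0$ be constant. At cycle $t\ge1$, the filter does the following.

1. It computes $T_{t-1}$ from its forecast members and sets $W_t^-=(T_{t-1},\bar y_t)$.
2. If $L$ does not divide $t$, it sets $W_t=W_t^-$. Otherwise it *prunes*, by drawing $W_t$ from $\mathrm{Law}(B_t\mid W_t^-)$.
3. It draws its members independently from $Q_t=\mathrm{Law}(v_t\mid W_t)$.

Given $W_t=w$, the next forecast members are independent with law $P_w^t=\mathrm{Law}(v_{t+1}\mid W_t=w)$. Define $T_t$ by applying Proposition 1 to these members in random order, and put $\lambda_t=\Delta(P^t_{W_t},P^t_{T_t})^2$, with $\lambda_0=0$. Each conditional law used here is determined by the model and the earlier steps.

We check the hypothesis of Proposition 1 inductively. Pruning gives $W_t$ the law of $B_t$, so that $H(W_t)\le4LD_N$. By (3.1), $H(T_t)\le H(W_t)+\ell+5$. Hence every other cycle raises the entropy by at most $4D_N+\ell+5$, and at all times
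$$1+H(W_t)\le1+L(8D_N+\ell+5)\le1+N(13+\ell)\le N^8.$$

**Step 2: The losses telescope.** Let $s$ be a multiple of $L$. Sum (3.1), using $H(W_{t+1})\le H(T_t)+4D_N$ between prunings:
$$\sum_{t=s}^{s+L-1}\lambda_t\le\frac{4\ell}N\big(H(W_s)+L(4D_N+\ell+5)\big)\le Ce_{L,N}.\tag{3.4}$$

**Step 3: A martingale of posteriors.** Fix $j$, and put $F_t=(\bar y_{t+1},\dots,\bar y_j)$. Let $s$ be the largest multiple of $L$ not exceeding $\max(j-L,0)$. In the sequence
$$(W_s,F_s)\to(W_{s+1}^-,F_{s+1})\to(W_{s+1},F_{s+1})\to\cdots\to W_j^-\to W_j,$$
each term is generated from the preceding one with fresh noise. The conditional laws of $v_j$ given these terms, read backwards, therefore form a martingale. Since $F_s$ contains $B_j$, Lemma A.1(i) and (3.3) give
$$\Delta\big(\pi_j,\mathrm{Law}(v_j\mid W_s,F_s)\big)\le2b.\tag{3.5}$$

Consider the increment from $(W_t,F_t)$ to $(W^-_{t+1},F_{t+1})=(T_t,F_t)$. Let $p_w$ be the law of $(v_j,F_t)$ when the model is run from $v_{t+1}\sim P_w^t$. Let $m(w,f)$ be its conditional law of $v_j$ given $F_t=f$. Given $(W_t,T_t)=(w,w')$, the pair $(v_j,F_t)$ has law $p_w$. Also $d_H(p_w,p_{w'})\le d_H(P_w^t,P_{w'}^t)$. By Lemma A.1(i) and (ii), the $\Delta$-size of this increment is at most
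$$2\Delta\big(m(W_t,F_t),m(T_t,F_t)\big)\le4\sqrt{\lambda_t}.\tag{3.6}$$

For a pruning increment, put $Q_t^-=\mathrm{Law}(v_t\mid W_t^-)$. Apply the same argument, running the model from $v_t\sim Q_t^-$ and from $v_t\sim\bar\pi_t(W_t)$. The increment has size at most
$$4\Delta(Q_t^-,\bar\pi_t(W_t))=4\Delta(Q_t^-,\bar\pi_t(B_t))\le4\Delta(Q_t^-,\pi_t)+4b.\tag{3.7}$$
The equality holds because $(W_t^-,W_t)$ has the law of $(W_t^-,B_t)$.

**Step 4: Conclusion.** Suppose first that $L$ divides $j$. Then $s=j-L$, and the sequence reaches $W_j^-$ without pruning. Lemma A.1(iii) and (3.4)–(3.6) give
$$\Delta(\pi_j,Q_j^-)\le2b+C\sqrt{e_{L,N}}.$$
This estimate involves no error from earlier blocks. By (3.7), every pruning increment therefore has size at most $C(b+\sqrt{e_{L,N}})$.

For general $j$, the sequence meets at most two blocks and at most two prunings. A second application of Lemma A.1(iii), together with (3.5), gives $\Delta(\pi_j,Q_j)^2\le C(b^2+e_{L,N})$. ∎

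Global minimizers of the training objective do at least as well as this filter in energy divergence. Put $\tau(R)=\sup_j\mathbb E\big[\|v_j\|\mathbf 1_{\|v_j\|>R}\big]$.

**Corollary 3.** *Assume $\tau(0)<\infty$. Suppose the maps $\mathfrak B_1,\dots,\mathfrak B_J$ attain the infimum of $\mathcal L_{J,\infty,N}$ over measurable maps to within $\gamma$. Then, for all $L\ge1$ and $R>0$,*
$$\frac1J\sum_{j=1}^J\mathbb E\,\mathcal D(q_j^N,\pi_j)\le\gamma+CR(\beta_L^2+e_{L,N})+2\tau(R)+\frac{\tau(0)}N.$$

**Proof.** Every ensemble is a randomization of $Y_j$, so orthogonality gives
$$\mathbb E\,\mathsf S(q_j^N,v_j)=\mathbb E\,\mathsf S(\pi_j,v_j)+\mathbb E\,\mathcal D(q_j^N,\pi_j).$$
It thus suffices to bound the last term for the filter of Theorem 2. Its members are conditionally independent and have the marginal law of $v_j$. Hence $\mathbb E\,\mathcal D(q_j^N,\pi_j)\le\mathbb E\,\mathcal D(Q_j,\pi_j)+\tau(0)/N$.

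Write $\Phi=g+g'$ with $g=\Phi\mathbf 1_{\|v\|\le R}$. Then $\mathbb E\|Q_jg-\pi_jg\|^2\le4R\,\Delta(\pi_j,Q_j)^2$. Since $Q_jg'$ is a conditional expectation of $\pi_jg'$, we also have $\mathbb E\|Q_jg'-\pi_jg'\|^2\le\tau(R)$. Combine these bounds with Theorem 2. ∎

### 3.2 A Matching Lower Bound

The next theorem covers every filter (2.3), including those with dependent members and those that deliberately encode data in their members.

**Theorem 4.** *Let $K=(L-1)d_y\ge2$. There is a model (2.1) with $d_v=2$, $\beta_L=0$ and $\mathrm{SNR}\le2K^2$ with the following property. Let $N\le2^K$ and $M=e+N/K$. For every ensemble filter, and every probability measure $q$ computed from $\rho_L^N$, $y_L$ and independent noise,*
$$\min\big\{\mathbb E\,d_H(q,\pi_L)^2,\ \mathbb E\,\mathcal D(q,\pi_L)\big\}\ge\frac c{M\log^3M}.$$

**Proof.** Write $v=(a,b)$, and let $k(a)$ be a nearest point of $[K]$ to $a$. The initial label $a_0$ is uniform on $[K]$. Transitions into cycles $1,\dots,L-1$ send $(a,b)$ to $(a,0)$. The transition into cycle $L$ sends it to $(0,4k(a)+\xi)$, with $\xi\sim\mathsf N(0,1)$. Later states are zero.

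Take $\Gamma=I$. The first $L-1$ cycles observe successive blocks of length $d_y$ of the unit vector $\mathbf e_{k(a)}\in\mathbb R^K$. Together they give $w=\mathbf e_{a_0}+\mathsf N(0,I_K)$. Cycle $L$ observes $z=b_L+\mathsf N(0,1)$, and all other observations are pure noise. Then $\beta_L=0$ and $\mathrm{SNR}\le2K^2$.

**Step 1: The information in the forecast ensemble.** Let $n_k$ count the members with label $k$ after the analysis at cycle $L-1$. Let $\mathsf U_k$ be uniform on $[4k,4k+4]$. For a small universal $p>0$, there are probability measures $\nu_k$ with
$$\mathsf N(4k,1)=p\,\mathsf U_{k-1}+(1-2p)\nu_k+p\,\mathsf U_k.$$
Let $(l_k,m_k,r_k)$ count the members of label $k$ that use these three components. Put $t_k=r_k+l_{k+1}$ for $0\le k\le K$, with out-of-range terms equal to zero. Then $\rho_L^N$ is a randomization of $O=(m,t)$.

Given $n$, the vector $O$ determines all the triples, recursively from $l_1=t_0$. The triples are independent trinomials, whose atoms are at most $C/(1+n_k)$ by Stirling's formula. With $s_k=\lfloor\sqrt{n_k}\rfloor$ and $A=\sum_k\mathbb E\log(1+s_k)$, it follows that
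$$H(O\mid n)\ge2A-CK.$$

Given $s$, the variance of $m_k$ is at most $C(1+s_k)^2$, and that of $t_k$ is at most $C(1+s_k+s_{k+1})^2$. An integer variable of variance $\sigma^2$ has entropy at most $\log(1+\sigma)+C$. Since $\sum s_k^2\le KM$, Jensen's inequality gives
$$H(O\mid s)\le A+\tfrac{K+1}2\log M+CK.$$

Finally, bound $H(s_k)$ by the cross-entropy with the distribution on $u\in\mathbb Z_+$ proportional to $(1+u)^{-1}e^{-u^2/M}$. Its normalizer is at most $C\log M$, so $H(s)\le A+K\log\log M+CK$. Combining the three estimates,
$$I(w;O)\le I(n;O)\le\tfrac{K+1}2\log M+K\log\log M+CK.\tag{3.8}$$

**Step 2: The information needed for the posterior mean.** Let $\phi$ be the $\mathsf N(0,2)$ density. Given $w$, the density of $z$ is
$$f_w(z)=\sum_kp_k(w)\phi(z-4k),\qquad p_k(w)=e^{w_k}\Big/\sum_ie^{w_i}.$$
Differentiating the Gaussian convolution gives $\psi(w,z):=\mathbb E[b_L-z\mid w,z]=(\log f_w)'(z)$.

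Let $\hat\psi(O,\omega,z)$ be any estimator, where $\omega$ is independent noise, and put $\mathcal E^2=\mathbb E(\hat\psi-\psi)^2$. For $1\le k<K$, define
$$x_k=\int_{4k}^{4k+4}\psi\,dz=\log\frac{f_w(4k+4)}{f_w(4k)},\qquad\hat x_k=\int_{4k}^{4k+4}\hat\psi\,dz.$$
We have $\mathbb E[1/p_k(w)]\le e^2K$, and hence $\mathbb E[1/f_w(z)]\le CK$ for each fixed $z\in[4,4K]$. The observation $z$ is independent of $(O,\omega)$ given $w$. By Cauchy–Schwarz,
$$\sum_k\mathbb E|x_k-\hat x_k|\le\mathcal E\Big(\mathbb E\int_4^{4K}\frac{dz}{f_w(z)}\Big)^{1/2}\le CK\mathcal E.$$
The Laplace law maximizes entropy at a given mean absolute value, so
$$H_{\rm d}(x\mid O,\omega)\le(K-1)\log(C\mathcal E).\tag{3.9}$$

Next we show that $H_{\rm d}(x)\ge-CK$. The differences $\theta=(w_{k+1}-w_k)_{k<K}$ satisfy $H_{\rm d}(\theta)\ge H_{\rm d}(\theta\mid a_0)\ge0$, as their conditional covariance has determinant $K$. The vector $x$ consists of the differences of $\log(Ge^w)$, where $G_{ik}=e^{-4(i-k)^2}$ and the functions act componentwise. The eigenvalues and row sums of $G$ lie in $[\frac12,2]$, so $\theta\mapsto x$ is injective.

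The derivative of $w\mapsto\log(Ge^w)$ fixes the constant vector. Its determinant therefore equals the Jacobian of $\theta\mapsto x$, which is
$$\det G\,\prod_k\frac{e^{w_k}}{(Ge^w)_k}.$$
By Jensen's inequality, the expected logarithm of this quantity is at least $-CK$. Thus $H_{\rm d}(x)\ge-CK$.

Since $I(x;O,\omega)\le I(w;O)$, estimates (3.8) and (3.9) now give
$$\mathcal E\ge c\big(\sqrt M\log M\big)^{-(K+1)/(K-1)}\ge\frac c{\sqrt M\log M}.\tag{3.10}$$
The last inequality uses $N\le2^K$.

**Step 3: From the mean to the distribution.** Fix a smooth compactly supported $g_0$ with $|g_0|\le1$ and $g_0(\alpha,u)=u$ on $[-\frac12,\frac12]^2$. For $R\ge1$, put $g(a,b)=g_0(a/R,(b-z)/R)$. Since $b_L-z$ is standard normal,
$$\|R\,\pi_Lg-\psi\|_{L^2}\le\|Rg(v_L)-(b_L-z)\|_{L^2}\le CRe^{-R^2/32}.$$
Take $R$ to be a large universal multiple of $\sqrt{\log M}$, and apply (3.10) to $\hat\psi=R\,qg$. This yields
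$$\mathbb E|qg-\pi_Lg|^2\ge\frac c{M\log^3M},$$
which implies the Hellinger bound. By scaling, $\int|\hat g(u)|^2\|u\|^3du\le C/R$. Cauchy–Schwarz and (2.4) then give $|qg-\pi_Lg|^2\le C\mathcal D(q,\pi_L)$, which implies the energy bound. ∎

Theorems 2 and 4, together with (2.2), determine the minimax rate.

**Corollary 5.** *Let $(L-1)d_y\ge2$ and $Ld_y\le N\le2^{(L-1)d_y}$. Let $\mathcal M$ be the class of models (2.1) with $d_y$ observations per cycle, $\beta_L=0$ and $\mathrm{SNR}\le2(Ld_y)^2$. Then*
$$\frac{c}{\log^3N}\cdot\frac{Ld_y}N\ \le\ \sup_{\mathcal M}\ \inf_{\text{sampling filters}}\ \sup_j\ \mathbb E\,d_H(\pi_j,Q_j)^2\ \le\ C\log^2N\cdot\frac{Ld_y}N.$$

### 3.3 Calibrated Filters and Cycle-by-Cycle Training

The filter of Theorem 2 manages its memory deliberately. We now show that near-linear dependence on $d_y$ also holds for filters trained with no regard for later cycles.

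Consider a sampling filter $Q_j=Q_j(\cdot\mid S_j)$ with one of two inputs.

- The *full input* $S_j$ consists of the unordered forecast members and $y_j$.
- The *thinned input* is $S_j=(U_j,y_j)$. Here $U_j$ lists $n$ forecast members drawn without replacement, with $n$ uniform on $[N]$ and independent between cycles.

Define the *calibration error*
$$\varepsilon_j=\Delta\big(Q_j,\mathrm{Law}(v_j\mid S_j)\big),$$
under the law generated by the filter itself. The filter is *calibrated* if every $\varepsilon_j$ is zero.

Suppose that earlier cycles are held fixed during training. Then a strictly proper score with finite expectation is minimized exactly when $\varepsilon_j=0$. This is the conditional scoring principle used by Bach et al. (2026), with $S_j$ in place of $Y_j$. It applies to the off-diagonal ensemble energy score, which is unbiased for conditionally independent members. For the logarithmic score, the excess risk bounds $\varepsilon_j^2$.

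**Theorem 6.** *Fix $j,L\ge1$. Put $s=\max(j-L,0)$, $\varepsilon=\max_{s<t\le j}\varepsilon_t$ and $\kappa=\sqrt{L^3D_N/N}$.*

*(i) With either input, every measurable $g$ with values in the unit ball of a separable Hilbert space satisfies*
$$\|Q_jg-\pi_jg\|_{L^2}\le\|\pi_j^Lg-\pi_jg\|_{L^2}+C(\kappa+L\varepsilon).$$

*(ii) With the thinned input,*
$$\Delta(\pi_j,Q_j)\le2\beta_L+C(\kappa+L\varepsilon).$$

For a stationary model, the first term on the right of (i) tends to zero as $L\to\infty$, uniformly in $j$, by martingale convergence. Calibrated filters are therefore consistent uniformly in time for every stationary model, including deterministic chaotic ones.

**Proof.** The idea is to simulate a substitute observation history from the ensemble alone. With the full input, generate $U_t$ as an auxiliary variable. Take $\bar y_t$ from Lemma A.3 and define, with fresh noise,
$$A_{s+1}=\bar y_{s+1},\qquad A_t'\sim\mathrm{Law}(A_t\mid U_{t+1}),\qquad A_{t+1}=(A_t',\bar y_{t+1}).$$
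Then $A_t$ is a randomization of $S_t$ by noise that the filter does not use. Since $A_t'$ has the law of $A_t$, induction gives $H(A_t)\le4LD_N$ for $t\le j$.

**Step 1: One substitution has little effect.** We claim that, for $s<t<j$,
$$d_H\big(\mathrm{Law}(v_{t+1},U_{t+1},A_t),\mathrm{Law}(v_{t+1},U_{t+1},A_t')\big)\le\delta:=2\sqrt{LD_N/N}+2\varepsilon.\tag{3.11}$$
Each of these laws is the image of $\mathrm{Law}(v_t,S_t)$ under a kernel. Replacing $v_t$ by an extra member drawn from $Q_t$ therefore changes each by at most $\varepsilon$.

Let $X_{N+1}$ be the forecast of this extra member, and let $X_{1:N}$ be the other forecasts. They are exchangeable given $A_t$. After the replacement, the Kullback–Leibler divergence between the two laws is
$$I(X_{N+1};A_t\mid U_{t+1})=\frac1N\sum_{n=1}^NI(X_{n+1};A_t\mid X_{1:n})\le\frac{H(A_t)}N.$$
This proves (3.11).

**Step 2: Proof of (ii).** Put $\bar Y_t=(\bar y_{s+1},\dots,\bar y_t)$ and
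$$a_t=d_H\big(\mathrm{Law}(v_t,S_t,\bar Y_t),\mathrm{Law}(v_t,S_t,A_t)\big),$$
so that $a_{s+1}=0$. Apply to both laws the kernel that produces $(v_{t+1},U_{t+1})$ from $(v_t,S_t)$. Use (3.11) to replace $A_t$ by $A_t'$, and then adjoin $y_{t+1}$. Because $S_{t+1}=(U_{t+1},y_{t+1})$, this gives $a_{t+1}\le a_t+\delta$. Hence $a_j\le L\delta$.

Let $Z$ be a fresh draw from $Q_j$, and put $P^+=\mathrm{Law}(v_j\mid S_j,\bar Y_j)$. Compare in turn the laws of
$$(v_j,S_j,\bar Y_j),\qquad(v_j,S_j,A_j),\qquad(Z,S_j,A_j),\qquad(Z,S_j,\bar Y_j).$$
Consecutive distances are at most $a_j$, $\varepsilon$ and $a_j$. The distance from the first law to the last is $\Delta(P^+,Q_j)$, which is thus at most $2L\delta+\varepsilon$. Lemmas A.1(i) and A.3 give $\Delta(\pi_j,P^+)\le2\beta_L+4\kappa$. This proves (ii).

**Step 3: Proof of (i).** Put $V=g(v_j)$. For a randomization $W$ of $Y_j$, define
$$r(W)=\mathbb E\|V-\mathbb E[V\mid W]\|^2-\mathbb E\|V-\pi_jg\|^2=\mathbb E\|\mathbb E[V\mid W]-\pi_jg\|^2.$$
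Let $F_t=(\bar y_{t+1},\dots,\bar y_j)$ and $r_t=r(A_t,F_t)$. Lemma A.3 gives
$$\sqrt{r_{s+1}}\le\|\pi_j^Lg-\pi_jg\|_{L^2}+4\kappa.$$

Fix $s<t<j$. Write $f(A_t,F_t)=\mathbb E[V\mid A_t,F_t]$, with $\|f\|\le1$ everywhere, and $m=\mathbb E[V\mid U_{t+1},F_t]$. Let $p$ be the law of $(V,F_t,U_{t+1},A_t)$, and let $p'$ be the same law with $A_t'$ in place of $A_t$. The pair $(V,F_t)$ is generated from $v_{t+1}$, so (3.11) gives $d_H(p,p')\le\delta$.

The function $\chi=\|f-V\|^2-\|m-V\|^2$ satisfies $|\chi|\le4$ and $|\chi|\le4\|f-m\|$. Set
$$\tilde r=\mathbb E\|f(A_t',F_t)-V\|^2-\mathbb E\|\pi_jg-V\|^2.$$
Then $r_{t+1}\le\tilde r$ and $\tilde r-r_t=p'\chi-p\chi$. Since $A_t'$ is a randomization of $U_{t+1}$, orthogonality gives $\tilde r=p'\|f-m\|^2+r(U_{t+1},F_t)$. Hence $p'\chi^2\le16\tilde r$.

For densities, $p'-p=2\sqrt{p'}(\sqrt{p'}-\sqrt p)-(\sqrt{p'}-\sqrt p)^2$. Cauchy–Schwarz therefore yields
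$$\tilde r-r_t\le8\delta\sqrt{\tilde r}+4\delta^2.$$
Thus $(\sqrt{\tilde r}-4\delta)^2\le r_t+20\delta^2$, and so $\sqrt{r_{t+1}}\le\sqrt{r_t}+9\delta$.

Finally, $r(S_j)\le r_j$ because $A_j$ is a randomization of $S_j$. Also $\|Q_jg-\mathbb E[V\mid S_j]\|_{L^2}\le2\varepsilon$. Summing over $t$ proves (i). ∎

The analysis map of Bach et al. (2026) is the same in every cycle. The last result shows that this is compatible with calibration.

**Proposition 7.** *Suppose the model is autonomous, with $v_{j+1}=\Psi(v_j)+\xi_j$ and $\Sigma>0$, and that $v_0$ has an invariant law $\mu$. For either input and every $N$, there is a time-independent kernel $Q$ such that $\varepsilon_j\to0$ from every initial ensemble. Theorem 6 then holds with $\varepsilon=0$ in the limit superior as $j\to\infty$.*

**Proof.** Let $\mathcal C$ be the set of laws of $(v,\hat v^{(1)},\dots,\hat v^{(N)})$ whose $N+1$ marginals all equal $\mu$. It is nonempty, convex and closed in total variation. For $\nu\in\mathcal C$, let $Q^\nu$ be the conditional law of $v$ given the input $S$. Let $\Theta(\nu)\in\mathcal C$ be the law obtained by an analysis with $Q^\nu$ followed by a forecast of the truth and the members.

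If $\|\nu-\nu'\|_{\rm TV}=\gamma$, then the $\nu$-mean total variation distance between $Q^\nu$ and $Q^{\nu'}$ is at most $2\gamma$. Hence $\Theta$ is $(2N+1)$-Lipschitz. Every $\Theta(\nu)$ is the convolution of a fixed nondegenerate Gaussian with a law whose marginals are $\Psi_\#\mu$. Such laws form a weakly compact set, and the convolution is continuous from the weak topology to total variation. Schauder's theorem therefore gives a fixed point $\nu$.

With $Q=Q^\nu$, the truth and forecast members form a Markov chain with invariant law $\nu$ and a strictly positive transition density. By Doob's theorem, such a chain converges to $\nu$ in total variation from every initial law (Kulik and Scheutzow, 2015). Now $\varepsilon_j$ is the Hellinger distance between the laws of $(v_j,S_j)$ and $(v_j^{(1)},S_j)$. These laws have the same total variation limit. ∎

## 4. Conclusion and Future Work

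An exponential ensemble size is not intrinsic to nonlinear ensemble filtering. With an analysis map adapted to the model, $Ld_y/\delta^2$ members suffice for Hellinger error $O(\beta_L+\delta)$, up to logarithms. In the worst case this many are necessary, and calibration alone already gives near-linear dependence on $d_y$.

These results count members, and hence forecast runs per cycle. They do not bound the network size, training data or computation needed to represent the analysis maps, which may be large. Three questions remain open: the exact logarithmic factors, the best power of $L$ for calibrated filters, and whether Theorem 6(ii) holds without thinning.

## Appendix A. Auxiliary Results

**Lemma A.1.**

*(i) If $p,q$ are random probability measures and $q$ is $\mathcal G$-measurable, then $\Delta(p,\mathbb E[p\mid\mathcal G])\le2\Delta(p,q)$.*

*(ii) If $p,q$ are laws of a pair $(x,f)$, then $\mathbb E^{f\sim p}d_H(p(\cdot\mid f),q(\cdot\mid f))^2\le4d_H(p,q)^2$.*

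*(iii) If $P_0,\dots,P_n$ is a martingale of probability measures for a filtration generated by discrete variables, then*
$$\Delta(P_0,P_n)^2\le4\sum_{i<n}\Delta(P_i,P_{i+1})^2.$$

**Proof.** (i) Convexity of $d_H^2$ gives $\Delta(q,\mathbb E[p\mid\mathcal G])\le\Delta(q,p)$. Apply the triangle inequality.

(ii) The left side is $d_H(p,q')^2$, where $q'$ has the $f$-marginal of $p$ and the conditional laws of $q$. The distance $d_H(q,q')$ equals that between the $f$-marginals, so it is at most $d_H(p,q)$.

(iii) The measures have densities $p_i(x)$ with respect to $\mathbb EP_0$. For almost every $x$, these form a nonnegative martingale, which vanishes where $p_0(x)=0$. Elsewhere, put $z_i=p_i(x)/p_0(x)$.

The function $\varphi(z)=(z-1)^2/(z+1)$ dominates $(\sqrt z-1)^2$ and has bounded derivative. Moreover,
$$\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)=\frac{4(z'-z)^2}{(1+z)^2(1+z')}\le4(\sqrt{z'}-\sqrt z)^2,$$
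because $(\sqrt z+\sqrt{z'})^2\le(1+z)(1+z')$. Apply this to $(z_i,z_{i+1})$, multiply by $p_0(x)$, and take expectations. The linear term vanishes. Sum over $i$ and integrate over $x$. ∎

**Lemma A.2** (Li and El Gamal, 2018; converted to nats, with the constant rounded up). *Let $X,Y$ take values in Polish spaces, with $I(X;Y)<\infty$. Their joint law can be realized as $Y=f(X,Z)$, where $Z$ is independent of $X$, $Y$ is discrete given $Z$, and*
$$H(Y\mid Z)\le I(X;Y)+\log(1+I(X;Y))+4.$$

**Lemma A.3.** *There are discrete functions $\bar y_t$ of $y_t$ with*
$$H(\bar y_t)\le4D_N,\qquad I(v_t;y_t\mid\bar y_t)\le4D_N/N.$$
*If $B_j$ lists the last $\min(j,L)$ of them at time $j$, then $\Delta(\pi_j^L,\mathrm{Law}(v_j\mid B_j))^2\le4LD_N/N$.*

**Proof.** Drop the index $t$, and change coordinates so that $\Gamma=I$ and $\Lambda=\mathrm{diag}(\lambda_i)$. Put $d=\sum_i\log(1+N\lambda_i)$ and $\alpha_i=N\lambda_i/(1+\lambda_i)$. Let $\tilde y_i=\sqrt{\alpha_i}\,y_i+\zeta_i$, with independent standard normal $\zeta_i$.

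Gaussian laws maximize entropy at a given variance, so $I(y;\tilde y)\le d/2$. The best linear estimate of $y_i$ from $\tilde y_i$ has mean squared error $(1+\lambda_i)/(1+N\lambda_i)$. Given $(v,\tilde y)$, the $y_i$ are independent Gaussians with variances $1/(1+\alpha_i)$. Hence
$$I(v;y\mid\tilde y)=H_{\rm d}(y\mid\tilde y)-H_{\rm d}(y\mid v,\tilde y)\le\frac12\sum_i\log\Big(1+\frac{\lambda_i}{1+N\lambda_i}\Big)\le\frac d{2N},$$
where we used $u/(1+u)\le\log(1+u)\le u$.

Realize $\tilde y=f(y,Z)$ by Lemma A.2, with $Z$ independent of $(v,y)$. Then $I(v;y\mid\tilde y,Z)\le I(v;y,Z\mid\tilde y)=I(v;y\mid\tilde y)$, and so
$$H(\tilde y\mid Z)+N\,I(v;y\mid\tilde y,Z)\le d+\log(1+d/2)+4\le4D_N.$$
Choose $z$ for which the sum conditional on $Z=z$ is at most this average, and set $\bar y=f(y,z)$.

For the last claim, note that the observations in the window are independent given the states and $B_j$. Comparing their conditional law with $\prod_t\mathrm{Law}(y_t\mid\bar y_t)$ bounds their mutual information with the states, given $B_j$, by $\sum_tI(v_t;y_t\mid\bar y_t)\le4LD_N/N$. This mutual information dominates $\mathbb E\,\mathrm{KL}(\pi_j^L\,\|\,\mathrm{Law}(v_j\mid B_j))$. ∎
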